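# Decentralized Proximal Optimization with Few Proximal Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** In consensus-based proximal methods, all $m$ nodes evaluate the same proximal operator at almost the same point. We ask how much communication it costs to remove this repetition on time-varying networks. Suppose that the whole network makes $s$ proximal calls per iteration of a centralized accelerated method. For deterministic methods, the communication overhead is $\Theta(\log(m/s))$. Randomization lowers it: with $s$ polylogarithmic in $m$, the optimal overhead is $\sqrt{\log m}$, up to a factor $\sqrt{\log\log m}$. A constant overhead requires $s=m^{\Omega(1)}$. The lower bounds hold in the standard span model.

## 1 Introduction

Many distributed learning and control problems have a regularizer or a constraint set shared by all agents. Its proximal operator may be the most expensive part of an iteration, for instance when it requires a singular value decomposition.

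Rogozin, Novitskii and Gasnikov [13] solve such problems over time-varying networks. Their method runs a consensus subroutine, after which every node applies the proximal operator. The network thus performs nearly the same computation $m$ times. How many of these calls are needed?

Let $\kappa$ and $\chi$ be the condition numbers of the objective and of the network, and put
$$K=\sqrt\kappa\,\log(1/\varepsilon).$$
A single machine needs $O(K)$ proximal calls. A network can imitate it by collecting all gradients at one node, which takes $O(\chi K\log m)$ rounds. The optimal number of rounds for smooth problems is only $\Theta(\chi K)$ [6].

**Related work.** Linearly convergent methods with a common nonsmooth term [1,13,18] call its proximal operator at every node. With agent-specific terms, linear convergence fails in general [1]. Token methods [4,5,8] activate few nodes at a time, and Walkman [8] supports a regularizer, but their round complexity is polynomial in $m$.

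Expanders were used in [7,17] to prove that a logarithmic overhead is necessary when local smoothness constants differ. In our hard problems these constants are equal, and the overhead is caused by the proximal budget. Our gap between deterministic and randomized methods resembles the one for finite sums [15], with $\log m$ in place of the number of summands. We are not aware of an earlier trade-off between communication and the total number of proximal calls.

**Our contribution.** We prove the following bounds.

| Methods | Proximal calls in the network | Communication rounds | Theorems |
|---|---|---|---|
| deterministic | $O(sK)$ | $\Theta(\chi K\log(m/s))$ | 1, 3 |
| randomized | $O(K\log^{5/2}m)$ | $O(\chi K\sqrt{\log m})$ | 2 |
| randomized | $sK$ | $\Omega\big(\chi K\sqrt{\log m/\log(s\log m)}\big)$ | 4 |

So a deterministic method with $O(\chi K)$ rounds needs $\Omega(mK)$ calls: up to a constant, the repetition is unavoidable. With polylogarithmic $s$, our randomized method uses fewer rounds than any deterministic one by a factor of order $\sqrt{\log m}$.

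## 2 Problem Statement

We consider the problem
$$\min_{x\in\mathcal H}\ h(x)=f(x)+g(x),\qquad f=\frac1m\sum_{i=1}^m f_i,\tag{1}$$
on a real Hilbert space. The function $g$ is proper, closed and convex, with $g(0)<\infty$. It may include the indicator of a constraint set.

### 2.1 Notation

For $\mathbf a=(a_1,\dots,a_m)\in\mathcal H^m$, let $\bar a$ be the mean, $\mathbf a^\perp=(a_i-\bar a)_i$ and $|\mathbf a|^2=\frac1m\sum_i\|a_i\|^2$. A point of $\mathcal H$ is identified with a constant tuple. We write
$$\nabla F(\mathbf x)=(\nabla f_i(x_i))_i,\qquad Q(x,v)=|\nabla F(x)-\nabla F(v)|^2,$$
$$\operatorname{prox}_{\gamma g}(x)=\arg\min_u\Big\{g(u)+\tfrac1{2\gamma}\|u-x\|^2\Big\}.$$
The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.2 Objective Functions

**Assumption 1.** Each $f_i$ is convex and $L$-smooth, $f$ is $\mu$-strongly convex, and $\kappa=L/\mu\ge2$.

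It follows [12] that
$$f_i(y)\ge f_i(x)+\langle\nabla f_i(x),y-x\rangle+\tfrac1{2L}\|\nabla f_i(y)-\nabla f_i(x)\|^2.\tag{2}$$
Let $x^*$ solve (1) and let $h^*=h(x^*)$. For $0<\varepsilon\le10^{-4}$, we call $x$ an *$\varepsilon$-solution* if
$$h(x)-h^*\le\varepsilon\Delta_0,\qquad \Delta_0=h(0)-h^*+|\nabla F(0)|^2/L.$$

### 2.3 Communication Network

**Assumption 2.** Round $t$ has an undirected graph and a nonnegative doubly stochastic matrix $W^t$, supported on its edges and the diagonal, such that $\|W^t-\frac1m\mathbf1\mathbf1^\top\|_2\le1-\chi^{-1}$. The sequence does not depend on the random choices of the method.

The operation $\operatorname{Cons}(\mathbf a)$ multiplies $\mathbf a$ by $T$ consecutive matrices. It preserves $\bar a$ and contracts $|\mathbf a^\perp|$ by the factor $\lambda=e^{-T/\chi}$.

A product of more than $\chi\log m$ consecutive matrices has no zero entries. Hence *flooding*, in which nodes forward what they receive, delivers messages to all nodes in $O(\chi\log m)$ rounds.

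### 2.4 Class of Methods

We add a proximal oracle to the span model of [6,14]. The memory of a node is a linear subspace, initially $\{0\}$.

- Between rounds, node $i$ may add finitely many vectors $\nabla f_i(x)$ or $\operatorname{prox}_{\gamma g}(x)$, where $x$ is in its current memory and $\gamma>0$.
- In a round, it receives the memories of its neighbors.
- The output belongs to the memory of some node.

A method is *deterministic* if its actions are functions of past oracle answers and past graphs and matrices. We denote by $R$ the number of rounds and by $P$ the number of proximal calls made by all nodes together.

## 3 Acceleration Framework

Both algorithms are analyzed with the potential
$$\Phi(x,z)=h(x)-h^*+\tfrac\mu8\|z-x^*\|^2.$$
Strong convexity gives $\Phi(0,0)\le\frac54(h(0)-h^*)$.

**Lemma 1.** *Let $0<\tau\le1/2$ and $g(x)<\infty$. Put $w=(1-\tau)z+\tau x$ and $v=(1-\tau)x+\tau x^*$. Then*
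$$f(v)+(1-\tau)g(x)+\tau g(x^*)-h^*+\frac\mu8\|w-x^*\|^2+\frac{Q(x,v)}{8L}\le(1-\tau)\Phi(x,z).$$

*Proof.* Let $J=(1-\tau)f(x)+\tau f(x^*)-f(v)$. Inequality (2) with base point $v$ gives $J\ge Q(x,v)/(4L)$. Strong convexity gives $J\ge\frac{\mu\tau}4\|x-x^*\|^2$. Average these two bounds and use $\|w-x^*\|^2\le(1-\tau)\|z-x^*\|^2+\tau\|x-x^*\|^2$. ∎

## 4 Deterministic Algorithm and Convergence

Fix any set $\mathcal S$ of $s$ nodes and let $p=s/m$. Only these nodes will access $g$. As in gradient tracking [11], for a sequence $\mathbf a^k$ define
$$\operatorname{Tr}(\mathbf a)^k=\operatorname{Cons}\big(\operatorname{Tr}(\mathbf a)^{k-1}+\mathbf a^k-\mathbf a^{k-1}\big),$$
where all sequences vanish for $k<0$. The mean of $\operatorname{Tr}(\mathbf a)^k$ equals $\bar a^k$.

Averages over $\mathcal S$ are biased. We track the proximal points and the subgradients separately, and use the latter in an extragradient step in the manner of [10]. The bias then enters only through its square.

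**Algorithm 1.** Set $\tau=1/(4\sqrt\kappa)$, $\eta=1/\sqrt{\mu L}$ and $\mathbf x^0=\mathbf z^0=0$. For $k=0,1,\dots,N-1$:

1. $\mathbf w^k=(1-\tau)\mathbf z^k+\tau\mathbf x^k$, $\ \mathbf y^k=(1-\tau)\mathbf x^k+\tau\mathbf w^k$, $\ \mathbf G^k=\nabla F(\mathbf y^k)$.
2. $\mathbf r^k=\mathbf w^k-\eta\operatorname{Tr}(\mathbf G)^k$.
3. For $i\in\mathcal S$, set $u_i^k=\operatorname{prox}_{\eta g}(r_i^k)$, $a_i^k=u_i^k/p$ and $b_i^k=(r_i^k-u_i^k)/p$. At other nodes $a_i^k=b_i^k=0$.
4. $\mathbf x^{k+1}=\operatorname{Cons}\big((1-\tau)\mathbf x^k+\tau\operatorname{Tr}(\mathbf a)^k\big)$, $\ \mathbf z^{k+1}=\operatorname{Cons}\big(\mathbf r^k-\operatorname{Tr}(\mathbf b)^k\big)$.

Output $\bar x^N$, computed by flooding.

Introduce $\Phi_k=\Phi(\bar x^k,\bar z^k)$ and
$$d_k^2=\|\bar a^k-\bar w^k\|^2+\eta^2|\mathbf G^k-\nabla F(\bar x^k)|^2,$$
$$e_k=|(\mathbf z^k)^\perp|+\tau^{-1}|(\mathbf x^k)^\perp|+\eta|(\operatorname{Tr}(\mathbf G)^k)^\perp|.$$

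**Lemma 2.** *We have $\|\bar a^k-\bar z^{k+1}\|\le e_k/\sqrt p$ and*
$$\Phi_{k+1}\le(1-\tau)\Phi_k-\frac\mu{16}d_k^2+\frac\mu p e_k^2.$$

*Proof.* We omit $k$ and write $+$ for $k+1$. The means satisfy
$$\bar x^+=(1-\tau)\bar x+\tau\bar a,\qquad \bar z^+=\bar w-\eta\bar G-\bar b.$$
Also $|\mathbf r^\perp|\le e$ and $|\mathbf y^\perp|\le\tau e$. The vector $\bar a-\bar z^+$ is the mean of $r_i-\bar r$ over $\mathcal S$, which gives the first claim.

For $i\in\mathcal S$ we have $g(u_i)\le g(x^*)+\eta^{-1}\langle r_i-u_i,u_i-x^*\rangle$. Over $\mathcal S$, the covariance of $r_i-u_i$ and $u_i$ is at most a quarter of the variance of $r_i$. That variance is at most $e^2/p$. Therefore
$$g(\bar a)\le g(x^*)+\frac1\eta\langle\bar b,\bar a-x^*\rangle+\frac{e^2}{4p\eta}.$$

Let $v=(1-\tau)\bar x+\tau x^*$. Smoothness and (2), both with base point $y_i$, give
$$f(\bar x^+)\le f(v)+\tau\langle\bar G,\bar a-x^*\rangle+\frac{L\tau^2}2\big(\|\bar a-\bar w\|^2+e^2\big)-\frac{|\mathbf G-\nabla F(v)|^2}{2L}.$$
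Add $g(\bar x^+)\le(1-\tau)g(\bar x)+\tau g(\bar a)$. Since $\tau/\eta=\mu/4$, the linear terms sum to
$$\frac\mu4\langle\bar w-\bar z^+,\bar a-x^*\rangle=\frac\mu8\Big(\|\bar w-x^*\|^2-\|\bar z^+-x^*\|^2+\|\bar a-\bar z^+\|^2-\|\bar a-\bar w\|^2\Big).$$
Lemma 1 and $L\tau^2=\mu/16$ now yield
$$\Phi_{k+1}\le(1-\tau)\Phi_k-\frac{3\mu}{32}\|\bar a-\bar w\|^2-\frac{Q(\bar x,v)}{8L}-\frac{|\mathbf G-\nabla F(v)|^2}{2L}+\frac\mu pe^2.$$
It remains to use $A^2/8+B^2/2\ge(A+B)^2/10$ and $1/L=\mu\eta^2$. ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold, and take $T=\lceil C\chi\log(2m/s)\rceil$. Algorithm 1 finds an $\varepsilon$-solution with $O(K)$ gradient calls per node and*
$$P=O(sK),\qquad R=O\big(\chi K\log(2m/s)+\chi\log m\big).$$

*Proof.* We use a small-gain argument, as in [11]. Let $\rho=1-\tau/2$. For a sequence of numbers or tuples, put $\|a\|_*^2=\sum_{k=0}^{N-1}\rho^{-k-1}|a^k|^2$. Define $X^2=\|d\|_*^2+\frac\tau\mu\|\sqrt\Phi\|_*^2$. Summing Lemma 2 with these weights gives
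$$\rho^{-N}\Phi_N+\frac\mu{16}X^2\le\Phi_0+\frac\mu p\|e\|_*^2.\tag{3}$$

Write $\delta\mathbf a^k=\mathbf a^k-\mathbf a^{k-1}$. A delay by one step increases $\|\cdot\|_*$ by a factor of at most $2$. So for $\lambda\le1/4$, every tracked sequence satisfies $\|\operatorname{Tr}(\mathbf a)^\perp\|_*\le2\lambda\|\delta\mathbf a\|_*$. Step 4 gives
$$\tau^{-1}|(\mathbf x^{k+1})^\perp|+|(\mathbf z^{k+1})^\perp|\le\lambda\big(2e_k+|(\operatorname{Tr}(\mathbf a)^k)^\perp|+|(\operatorname{Tr}(\mathbf b)^k)^\perp|\big).$$
Consequently,
$$\|e\|_*\le C\lambda\big(\|e\|_*+\eta\|\delta\mathbf G\|_*+\|\delta\mathbf a\|_*+\|\delta\mathbf b\|_*\big).\tag{4}$$

We bound the increments. For $k\ge1$,
$$\begin{aligned}
\eta|\delta\mathbf G^k|&\le d_k+\eta L|\bar x^k-\mathbf y^{k-1}|\overset{①}{\le}d_k+d_{k-1}+e_{k-1},\\
\|\delta\bar w^k\|&\le\tau\|\bar x^k-\bar z^k\|+\|\bar z^k-\bar w^{k-1}\|\overset{②}{\le}5\sqrt{\tau\Phi_k/\mu}+e_{k-1}/\sqrt p+d_{k-1},\\
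p\max\{|\delta\mathbf a^k|,|\delta\mathbf b^k|\}&\overset{③}{\le}|\delta\mathbf r^k|\le\|\delta\bar w^k\|+\eta|\delta\mathbf G^k|+e_k+e_{k-1}.
\end{aligned}$$
Here ① uses $\eta L\tau=1/4$, ② uses strong convexity and Lemma 2, and ③ holds because $\operatorname{prox}_{\eta g}$ and $\mathrm{Id}-\operatorname{prox}_{\eta g}$ are nonexpansive.

For $k=0$ we have $|\mathbf r^0|\le\eta|\mathbf G^0|\le\sqrt{\Delta_0/\mu}$ and $\|\bar a^0\|\le d_0$. By nonexpansiveness, the variance of $u_i^0$ over $\mathcal S$ is at most $e_0^2/p$. Thus $|\mathbf a^0|\le(d_0+e_0)/p$ and $|\mathbf b^0|\le|\mathbf r^0|/p+|\mathbf a^0|$.

Substituting into (4), we obtain
$$\|e\|_*\le C\lambda p^{-3/2}\big(\|e\|_*+X+\sqrt{\Delta_0/\mu}\big).$$
The choice of $T$ ensures $\lambda\le cp^2$ with $c$ small. Hence $\|e\|_*^2\le\frac p{16}(X^2+\Delta_0/\mu)$, and (3) gives $\Phi_N\le2\rho^N\Delta_0$. So $N=O(K)$ iterations suffice. Each takes $s$ proximal calls and $O(T)$ rounds. ∎

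## 5 Randomized Algorithm and Convergence

In the time of one flooding, a random walk can collect about $\log m$ weakly dependent gradients. We let such walks make variance-reduced proximal steps [16], and we apply momentum between walks, as is done between epochs in [2].

**Algorithm 2.** Set $M=\lceil\log m\rceil$, $\gamma=1/(100L)$, $\tau=\frac1{20}\sqrt{M/\kappa}$ and $T=\lceil3\chi\rceil$. All nodes hold common points $x,z$, and node $i$ holds $\psi_i$. All are initially zero. One iteration is as follows.

1. Set $w=(1-\tau)z+\tau x$ and $y=(1-\tau)x+\tau w$.
2. Node 1 draws $M^2$ independent uniform nodes and floods the list. Each entry $j_0$ starts a token with $u_0=y$.
3. For $t=0,\dots,M-1$, a token at node $j_t$ computes
$$u_{t+1}=\operatorname{prox}_{\gamma g}\big(u_t-\gamma(\nabla f_{j_t}(u_t)-\psi_{j_t})\big).$$
It then walks for $T$ rounds to $j_{t+1}$, using the mixing matrices as transition matrices. Tokens move independently.
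4. Flood the results. Let $x^+$ and $y^+$ be the averages over all tokens of $\frac1M\sum_{t=1}^Mu_t$ and of $u_M$, respectively.
5. Set $z^+=x+(y^+-x)/\tau$ and $\boldsymbol\psi^+=\nabla F(x^+)-\operatorname{Cons}(\nabla F(x^+)-\boldsymbol\psi)$.

Throughout, $\bar\psi=0$ and each $j_t$ is uniform. The walk does not mix between steps, so its gradients are conditionally biased. We handle this by evaluating $f$ at the mean of the trajectory.

In the next two lemmas, expectations are conditional on the past iterations. For one token, put
$$\delta_t^2=\mathbb E\|u_{t+1}-u_t\|^2,\qquad \delta^2=\frac1M\sum_{t<M}\delta_t^2,\qquad \rho_t=\sum_{l\le t}2^{l-t}\delta_l.$$
Young's convolution inequality gives $\frac1M\sum_{t<M}\rho_t^2\le4\delta^2$.

**Lemma 3.** *For a fixed $\boldsymbol\phi\in\mathcal H^m$, we have $\big|\mathbb E\langle\phi_{j_t},u_{t+1}-\mathbb Eu_{t+1}\rangle\big|\le|\boldsymbol\phi|\rho_t$.*

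*Proof.* The expectation equals $\sum_{l\le t}\mathbb E\langle\phi^\perp_{j_t},u_{l+1}-u_l\rangle$. The increment $u_{l+1}-u_l$ is determined by $j_0,\dots,j_l$. Given these, the conditional expectation of $\phi^\perp_{j_t}$ has $L^2$ norm at most $\lambda^{t-l}|\boldsymbol\phi|$, and $\lambda<1/8$. Apply the Cauchy–Schwarz inequality to each term. ∎

**Lemma 4.** *Fix $v$ with $g(v)<\infty$. Let $\alpha=1/(\gamma M)$ and $\sigma=|(\nabla F(v)-\boldsymbol\psi)^\perp|$. Then*
$$\mathbb E\Big[h(x^+)+\frac\alpha2\|y^+-v\|^2+\frac{Q(x^+,v)}{24L}\Big]\le h(v)+\frac\alpha2\|y-v\|^2+\frac{\sigma^2}{32L}.$$

*Proof.* Define
$$D_j(u)=f_j(u)-f_j(v)-\langle\nabla f_j(v),u-v\rangle,\qquad \tilde g(u)=g(u)-g(v)+\langle\nabla f(v),u-v\rangle.$$
With $D=\frac1m\sum_jD_j$, we have $h-h(v)=\tilde g+D$. Put $\hat x=\mathbb Ex^+$, $\phi_j=\nabla D_j(\hat x)$ and $\boldsymbol\xi=(\nabla F(v)-\boldsymbol\psi)^\perp$.

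Consider step $t$, and write $j=j_t$, $d=\nabla D_j(u_t)$ and $\Delta=u_{t+1}-u_t$. The direction of the step is $\nabla f(v)+\xi_j+d$. Optimality of the proximal point gives
$$\tilde g(u_{t+1})+\langle\xi_j+d,u_{t+1}-v\rangle\le\frac{\|u_t-v\|^2-\|u_{t+1}-v\|^2-\|\Delta\|^2}{2\gamma}.\tag{5}$$
Next,
$$\begin{aligned}
\langle d,u_{t+1}-v\rangle&\overset{①}{\ge}D_j(u_t)+\frac{\|d\|^2}{2L}+\langle d,\Delta\rangle\\
&\overset{②}{\ge}D_j(\hat x)+\langle\phi_j,u_{t+1}-\hat x\rangle+\langle d-\phi_j,\Delta\rangle+\frac{\|d\|^2+\|d-\phi_j\|^2}{2L}\\
&\overset{③}{\ge}D_j(\hat x)+\langle\phi_j,u_{t+1}-\hat x\rangle+\frac{\|\phi_j\|^2}{6L}-L\|\Delta\|^2.
\end{aligned}$$
Here ① and ② are (2) for $D_j$. Step ③ uses Young's inequality and $\frac12\|d\|^2+\frac14\|d-\phi_j\|^2\ge\frac16\|\phi_j\|^2$.

We have $\bar\xi=0$, $\sum_{t<M}(\mathbb Eu_{t+1}-\hat x)=0$ and $|\boldsymbol\phi|^2=Q(\hat x,v)$. Lemma 3 therefore gives
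$$\begin{aligned}
\frac1M\sum_{t<M}\mathbb E\big[\langle\xi_{j_t},u_{t+1}-v\rangle+\langle\phi_{j_t},u_{t+1}-\hat x\rangle\big]&\ge-\frac1M\sum_{t<M}(\sigma+|\boldsymbol\phi|)\rho_t\\
&\ge-\frac{\sigma^2}{32L}-\frac{Q(\hat x,v)}{12L}-44L\delta^2.
\end{aligned}$$
Average (5) over $t$ and take expectations. Using $1/(2\gamma)=50L$ and convexity, we get
$$\mathbb E\tilde g(x^+)+D(\hat x)+\frac{Q(\hat x,v)}{12L}+\frac\alpha2\mathbb E\|y^+-v\|^2\le\frac\alpha2\|y-v\|^2+\frac{\sigma^2}{32L}-5L\delta^2.$$

It remains to replace $\hat x$ by $x^+$. The time average of one token has variance at most $\mathbb E(\sum_t\|u_{t+1}-u_t\|)^2\le M^2\delta^2$. There are $M^2$ independent tokens, so $\mathbb E\|x^+-\hat x\|^2\le\delta^2$. By smoothness,
$$\mathbb ED(x^+)\le D(\hat x)+\tfrac L2\delta^2,\qquad \mathbb EQ(x^+,v)\le2Q(\hat x,v)+2L^2\delta^2.$$
The term $-5L\delta^2$ absorbs both errors. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\kappa\ge\log m$. Algorithm 2 reaches $\mathbb Eh(x)-h^*\le\varepsilon\Delta_0$ with*
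$$P=O\big(K\log^{5/2}m\big),\qquad R=O\big(\chi K\sqrt{\log m}\big).$$

*Proof.* Let $E=|(\nabla F(x)-\boldsymbol\psi)^\perp|^2$ and $\Psi=\Phi(x,z)+E/L$. Take $v=(1-\tau)x+\tau x^*$ in Lemma 4. Then
$$y-v=\tau(w-x^*),\qquad y^+-v=\tau(z^+-x^*),\qquad \alpha\tau^2=\mu/4.$$
The triangle inequality and step 5 give
$$\sigma^2\le2E+2Q(x,v),\qquad E^+\le\tfrac1{32}\big(\sigma^2+Q(x^+,v)\big).$$
Hence
$$\mathbb E\Psi^+\overset{①}{\le}h(v)-h^*+\frac\mu8\|w-x^*\|^2+\frac{Q(x,v)+E}{8L}\overset{②}{\le}(1-\tau)\Psi,$$
where ① is Lemma 4 and ② follows from Lemma 1 and convexity of $g$.

Initially $\Psi\le2\Delta_0$, so $O(K/\sqrt M)$ iterations suffice. Each takes $M^3$ proximal calls and $O(\chi M)$ rounds. ∎

## 6 Lower Bounds

In this section we assume, for a sufficiently large $C$, that
$$\chi\ge C,\qquad m\ge\chi^2,\qquad K\ge C\log m.\tag{6}$$

### 6.1 Hard Functions

We use a branching version of Nesterov's chain [12], split into alternating parts as in [3,14]. Fix an alphabet of $B$ letters. The space $\mathcal H=\ell_2$ has two coordinates $x_\omega,x'_\omega$ for each finite word $\omega$. Let $g$ be the indicator of the subspace $\{x_\omega=x'_\omega\text{ for all }\omega\}$. Its proximal operator averages each pair of coordinates.

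To each nonempty word $\omega\beta$, with last letter $\beta$, assign a set of nodes $H_{\omega\beta}$. Define
$$f_i(x)=\frac\mu2\|x\|^2-x_\varnothing+\frac{L-\mu}4\sum_{\omega\beta:\ i\in H_{\omega\beta}}\Big(x_{\omega\beta}-\frac{x'_\omega}{\sqrt B}\Big)^2.\tag{7}$$
Different terms of the sum use disjoint coordinates. So every $f_i$ is $L$-smooth and $\mu$-strongly convex.

**Lemma 5.** *Let all sets $H_{\omega\beta}$ have size $\theta m>0$, and let $x$ be an $\varepsilon$-solution. Suppose that for every $k\ge k_0$, we have $x'_\omega=0$ for at least half of the words of length $k$. Then $k_0\ge\sqrt\theta K/12$.*

*Proof.* By symmetry, $x^*_\omega=x'^*_\omega=B^{-k/2}t_k$ for words of length $k$. The sequence $t$ minimizes
$$\mu\sum_{k\ge0}\big(t_k^2+\Lambda(t_{k+1}-t_k)^2\big)-t_0,\qquad \Lambda=\frac{\theta(\kappa-1)}4\ge\frac{\theta\kappa}8.$$
Thus $t_k=t_0q^k$, where $0<q<1$ and $\Lambda(1-q)^2=q$. In particular, $\log(1/q)\le\Lambda^{-1/2}$ and
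$$h(0)-h^*=\mu(1+q)\sum_kt_k^2\le\mu\|x^*\|^2.$$
Varying only $x_\varnothing=x'_\varnothing$ shows that $h(0)-h^*\ge1/(4L)$. Since $|\nabla F(0)|=1$, we get $\Delta_0\le5\mu\|x^*\|^2$. The zero coordinates and strong convexity now give
$$\tfrac14q^{2k_0}\|x^*\|^2\le\|x-x^*\|^2\le10\varepsilon\|x^*\|^2.$$
Hence $k_0\ge\frac12\sqrt\Lambda\log\frac1{40\varepsilon}\ge\sqrt\theta K/12$. ∎

### 6.2 Hard Networks

Like [17], we combine expanders with the rotating stars of [6], although our graph is different.

For every sufficiently large even $n$, there is a $3$-regular bipartite multigraph on $n$ vertices with second adjacency eigenvalue at most $2\sqrt2$ [9]. Merging parallel edges gives a graph $\Gamma$ with equal sides $U,V$, degrees at most $3$, and Laplacian gap at least $1/18$.

Let $r=\lfloor c\chi\rfloor\ge12$ and $n=2\lfloor m/(2r)\rfloor$. Partition the nodes into $n$ *clusters* with sizes in $[r,2r]$, indexed by the vertices of $\Gamma$. In each cluster $a\in U$, select a *hub*. Join it to all other nodes of $a$ and to all nodes of the clusters adjacent to $a$. We call the result a *hub graph*.

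**Lemma 6.** *If $c$ is small enough, every hub graph admits a matrix satisfying Assumption 2.*

*Proof.* Let $\mathsf L$ be its Laplacian. Degrees are at most $8r$, so $W=I-\mathsf L/(16r)$ is nonnegative, doubly stochastic and positive semidefinite. It suffices to bound the gap of $\mathsf L$ below by an absolute constant.

Take $x\in\mathbb R^m$, shifted so that its values at the hubs sum to zero. Choose one node in every cluster. Let $\varphi_a$ be the value at the hub for $a\in U$, and at the chosen node for $a\in V$. Since $\varphi$ sums to zero on half of the vertices,
$$\sum_a\varphi_a^2\le3\sum_a(\varphi_a-\bar\varphi)^2\le54\sum_{aa'\in\Gamma}(\varphi_a-\varphi_{a'})^2.$$
The chosen node of a cluster in $U$ equals its hub or is adjacent to it. So the sum of $x_i^2$ over the chosen nodes is at most $C\sum(x_i-x_j)^2$, taken over edges whose non-hub endpoint is chosen.

Add these inequalities for $2r$ choices that cover each node once or twice. This gives $\|x\|^2\le Cx^\top\mathsf Lx$. ∎

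For randomized methods we need a fixed sequence of graphs. Let $D=\lfloor\frac16\log_{10}n\rfloor$, which is $\Theta(\log m)$ by (6). Divide time into identical *windows* of $D$ *phases*, each lasting $r$ rounds. Phase $t$ uses a relabeled copy $\Gamma_t$ of $\Gamma$. In each cluster on its $U$ side, the first $r$ nodes serve as the hub in turn.

A *path* waits or crosses one edge in each round. Let $\mathcal B_t(a)$ be the ball of radius $2$ around $a$ in $\Gamma_t$, which has at most $10$ vertices. A *route* is a sequence $a_0,\dots,a_D$ with $a_t\in\mathcal B_t(a_{t-1})$.

**Lemma 7.** *A path that starts phase $t$ in cluster $a$ stays in $\mathcal B_t(a)$ during that phase. The copies $\Gamma_t$ can be chosen so that at most $10$ routes have any given endpoints.*

*Proof.* A path can enter a cluster of $U$ only at its current hub. A former hub is adjacent only to the current hub of its own cluster. So after entering, the path begins every later round of the phase at a former hub and cannot leave. Its longest possible sequence of clusters is therefore of type $U,V,U$.

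Choose the relabelings independently and uniformly. Fix $a_0$, and let $A_t$ be the set of possible $a_t$, so that $|A_t|\le10^D\le n^{1/6}$. Call phase $t$ *bad* if two distinct vertices of $A_{t-1}$ are within distance $4$ in $\Gamma_t$. Given the earlier phases, this has probability at most $100n^{-2/3}$.

The probability that some $a_0$ has two bad phases is at most $10^4D^2n^{-1/3}<1$. Fix relabelings for which this does not happen. A vertex of $A_t$ has one predecessor in $A_{t-1}$ if the phase is not bad, and at most $10$ otherwise. The claim follows. ∎

### 6.3 Deterministic Methods

The adversary gives each link of the chain to the nodes that hear about it last. This adapts the resisting oracle of [15] to a network.

**Theorem 3.** *Assume (6) and $1\le s\le cm$. Suppose that a deterministic method finds an $\varepsilon$-solution with $P\le sK$ for all problems and networks satisfying Assumptions 1 and 2. Then, in the worst case,*
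$$R\ge c\chi K\log(m/s).$$

*Proof.* Take $B=1$ in (7), so that words are identified with their lengths. Let $\mathcal V_k$ be the subspace with coordinates $x_0,\dots,x_{k-1},x'_0,\dots,x'_{k-2}$.

Order the oracle calls and rounds chronologically, breaking ties by node. We split this sequence into epochs. At the start of epoch $k\ge1$, the sets $H_1,\dots,H_{k-1}$ are fixed and all memories lie in $\mathcal V_k$.

Run the method with the remaining sets empty. Call a node *informed* if, in this epoch, it has made a proximal call or received a message from an informed node. Let $I$ be the set of informed nodes. The epoch ends as soon as $|I|\ge m/4$.

In each round, choose a hub graph in which $I$ occupies non-hub positions in at most $\lceil2|I|/r\rceil$ clusters. Then $I$ gains at most $6|I|/r+3$ nodes. In particular, $|I|\le m/2$ when the epoch ends. At that moment, let $H_k$ consist of $\lceil m/2\rceil$ uninformed nodes.

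During the epoch, the memories of uninformed nodes stay in $\mathcal V_k$, where the $k$-th square in (7) and its gradient vanish. Informed nodes acquire only the coordinate $x'_{k-1}$. So no oracle answer given so far is changed by $H_k$ or by any later set, and all memories lie in $\mathcal V_{k+1}$.

Every complete epoch contains a proximal call, so the method stops after some number $N$ of complete epochs. Choose $H_{N+1}$ in the same way, and choose the later sets arbitrarily with the same size. The output has $x'_k=0$ for $k\ge N+1$. Lemma 5 and (6) give $N\ge K/20$.

Let epoch $k\le N$ contain $P_k$ proximal calls and $R_k$ rounds. A call increases $|I|+r$ by at most one, and a round multiplies it by at most $1+6/r$. Thus $m/4\le(P_k+r)e^{6R_k/r}$. By Jensen's inequality and $r\le\sqrt m$,
$$R\ge\frac{rN}6\log\frac m{4(P/N+r)}\ge\frac{rK}{120}\log\frac{\sqrt{m/s}}{84}.$$
For $s\le cm$, this is the claimed bound. ∎

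### 6.4 Randomized Methods

Now the problem and the network are fixed in advance. We count the words that a run can reach.

**Theorem 4.** *Assume (6) and $1\le s\le m$. There are a problem (7) and a periodic network satisfying Assumptions 1 and 2 such that every run that finds an $\varepsilon$-solution with $P\le sK$ has*
$$R\ge c\chi K\sqrt{\frac{\log m}{\log(s\log m)}}.$$
*In particular, this holds for randomized methods that know all future graphs.*

*Proof.* Use the network of Lemma 7. Put $\ell=\log(s\log m)$ and $B=40\lceil\ell^{-1}\log m\rceil$. Since $1\le\ell\le2\log m$, we have $B=\Theta(\ell^{-1}\log m)$.

Give each letter its own $\lfloor n/B\rfloor$ clusters, and label $r$ nodes in each of them with this letter. Let $H_{\omega\beta}$ be the set of nodes labeled $\beta$. Then $\theta\ge1/(4B)$.

*Words and paths.* Associate two sets of words with node $i$, initially $X_i=\{\varnothing\}$ and $Y_i$ empty. Update them as follows.

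- A proximal call sets $Y_i=X_i$.
- A gradient call at a node labeled $\beta$ adds $\{\omega\beta:\omega\in Y_i\}$ to $X_i$.
- A round replaces each set by its union with the corresponding sets of the neighbors.

These rules preserve $Y_i\subseteq X_i$ and the implication $\omega\beta\in X_i\Rightarrow\omega\in Y_i$. By (7) and induction, vectors in the memory of node $i$ have unprimed support in $X_i$ and primed support in $Y_i$.

Let $Y$ be the final set $Y_i$ of the output node. Every word $\beta_1\dots\beta_k\in Y$ is produced along a path that carries, in this order, the calls
$$\text{prox},\ \text{gradient labeled }\beta_1,\ \text{prox},\ \dots,\ \text{gradient labeled }\beta_k,\ \text{prox}.$$

*Counting.* Give a word of length $k$ the weight $(2/B)^k$. Assign each oracle call to the round that follows it, adding one idle round at the end. The run then occupies $N=\lceil(R+1)/(Dr)\rceil$ windows. Let window $j$ contain $P_j$ proximal calls.

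Cut each word of $Y$ into pieces according to the windows of its gradient calls. If the sequence of calls above has no proximal call in window $j$, the piece has at most one letter. Otherwise it has at most one letter before the first such call and at most one after the last. Each of these optional letters contributes total weight $1+B\cdot2/B=3$.

There are at most $P_j^2$ choices of the first and last calls. Extend the path between them to the whole window by waiting. By Lemma 7, it follows one of at most $10$ routes. Along a fixed route, at most $10$ letters are available in each phase. So the words read along that route have total weight at most
$$(1-20/B)^{-D}\le e^{40D/B}.$$
Hence the possible pieces in window $j$ have total weight at most $90(1+P_j)^2e^{40D/B}$.

Let $Z$ be the product of these bounds. The weight of $Y$ is at most $Z$. Since $D/B\le C\ell$, Jensen's inequality gives
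$$\log Z\le CN\big(\ell+\log(1+sK/N)\big).$$
The set $Y$ contains at most $Z2^{-k}B^k$ words of length $k$. Lemma 5 applies with $k_0=\lceil\log_2Z\rceil+1$ and yields
$$K\sqrt{\ell/\log m}\le CN\big(\ell+\log(1+sK/N)\big).\tag{8}$$

*Number of rounds.* Write $N=\xi K/\sqrt{\ell\log m}$. Then $sK/N\le2e^\ell/\xi$, so (8) implies
$$1\le C\xi\big(1+\log(1+1/\xi)\big).$$
Therefore $\xi\ge c$. By (6) we have $N\ge2$, and so
$$R\ge(N-1)Dr\ge cN\chi\log m\ge c\chi K\sqrt{\ell^{-1}\log m}.\qquad∎$$

## 7 Conclusion

Repeating the proximal step at many nodes saves communication. For deterministic span methods, Theorems 1 and 3 determine the trade-off up to constants: dividing the proximal work by a large factor $A$ multiplies the number of rounds by $\Theta(\log A)$. With a polylogarithmic budget, random walks reduce the overhead from $\log m$ to $\sqrt{\log m}$, and the exponent $1/2$ is optimal. By Theorem 4, even a randomized method with $A\chi K$ rounds needs $s\ge m^{c/A^2}/\log m$.

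The randomized trade-off is not fully determined. A factor $\sqrt{\log\log m}$ separates Theorems 2 and 4, and we have no matching algorithm for constant $s$ or for $s$ polynomial in $m$.
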